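# Limits of Regularized Variational Inference for Identifiable Comparative Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Deep Generative Models (DGMs) separate background variables, shared by two data sets, from salient variables, specific to one of them. Lopez et al. (2024) proved that this separation is identifiable for injective piece-wise affine mixing functions, and conjectured that independence regularization reduces entanglement during inference. We show that their guarantee cannot be extended from the model to the objective used to fit it. Under count noise, for almost every last layer of a ground truth network with enough outputs, an encoder with two informative blocks leaves a gap in the evidence lower bound (ELBO) that no decoder, prior or latent dimension can close. For a generic linear ground truth under Gaussian noise, a nearly tight encoder does no better than dividing the principal components of the target data between its blocks. When one feature nearly reveals the data set of origin, we also construct injective piece-wise affine decoders of the correct dimension that make both ELBOs nearly tight and the standard penalties nearly zero. The bounds therefore apply to every near-optimal solution of the regularized problem. In a linear example with three features, the true model has a disentanglement score above 0.98, and every near-optimal fit scores below 0.5.

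## 1. Introduction

DGMs are often used to compare data sets, such as perturbed cells and their controls. In *contrastive analysis*, background variables $z$ describe variation present in both data sets, and salient variables $s$ describe variation found only in the target (Abid and Zou, 2019; Weinberger et al., 2023). Scientific conclusions depend on the fitted blocks having these meanings.

Lopez et al. (2024) gave this practice a foundation. Building on Kivva et al. (2022), they showed that the two data distributions determine both blocks when the mixing function is injective and piece-wise affine. The noise may be Gaussian, Poisson or negative binomial.

Identifiability, however, concerns the likelihood. In practice one maximizes an ELBO whose encoder factorizes across the blocks, and adds penalties on the encoded variables. Lopez et al. conjectured that an independence constraint reduces entanglement by ruling out some mixing functions, and left its analysis open. The natural strengthening of their theorem is that, with unlimited data and global optimization, the regularized objective recovers the two blocks.

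We show that this strengthening is false, even when the model is correctly specified. Two mechanisms combine:

- A factorized posterior forces the natural parameter of the noise to be a function of one block plus a function of the other. Generically, the target data admit no such decomposition along the true blocks.
- The background data constrain the decoder only on the null set $\{s=0\}$. A ReLU network can fit them in a thin layer and use the wrong blocks everywhere else.

Section 2 fixes the model and the objective. Section 3 states the lower bounds, and Section 4 gives the constructions and their consequences for regularization. Related work is discussed in Appendix A, and complete proofs follow it.

## 2. Background

### 2.1 Contrastive Analysis Models

Let $p,q\ge1$ and $n=p+q$. Write $\gamma$ for the standard Gaussian measure in any dimension, and $\|\cdot\|$ for the total variation norm. Piece-wise affine maps are continuous and have finitely many pieces.

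The ground truth is an injective piece-wise affine map $g:\mathbb R^n\to\mathbb R^d$. The target distribution $P^T$ uses $u=(z,s)\sim\gamma$. The background distribution $P^B$ uses $z\sim\gamma$ and $s=0$. Given $u$, the features $x_j$ are independent, with one of two kinds of noise.

- **Gaussian noise:** $x_j\sim\mathrm{Normal}(g_j(u),1)$.
- **Count noise:** $x_j$ has mean $\sigma(g_j(u))$. It is either Poisson with $\sigma$ the softplus function, or negative binomial with fixed shape $\theta$ and $\sigma$ the softplus or exponential function.

In each case the likelihood has the form
$$k(x\mid\eta)=k_0(x)\,e^{\langle x,\eta\rangle-A(\eta)},\qquad \eta=\tau(g(u)).$$
Here $\tau$ acts component-wise. It is the identity for Gaussian noise, $\log\sigma$ for Poisson noise, and $\log\frac{\sigma}{\theta+\sigma}$ for negative binomial noise. All these models are subspace identifiable (Lopez et al., 2024, Theorems 1 and 2).

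### 2.2 The Regularized Objective

A *fitted model* consists of two latent blocks $(\hat z,\hat s)$ of any dimensions with prior $\gamma$, a measurable decoder $\hat\eta(\hat z,\hat s)$, and Markov kernels $\phi(d\hat z\mid x)$ and $\psi(d\hat s\mid x)$, called encoders. The same $\phi$ serves both data sets. Up to additive constants, the two population ELBOs are $-G^T$ and $-G^B$, where
$$G^T=\mathrm{KL}\big(P^T(dx)\,\phi(d\hat z\mid x)\,\psi(d\hat s\mid x)\ \big\|\ \gamma(d\hat z,d\hat s)\,k(dx\mid\hat\eta(\hat z,\hat s))\big),$$
$$G^B=\mathrm{KL}\big(P^B(dx)\,\phi(d\hat z\mid x)\ \big\|\ \gamma(d\hat z)\,k(dx\mid\hat\eta(\hat z,0))\big).$$
We call these quantities the *gaps*.

We consider the three kinds of penalty used or reviewed by Lopez et al., with fixed Gaussian kernels:

1. The dependence between $\hat z$ and $\hat s$ on the target data, measured by mutual information (Abid and Zou, 2019), the Hilbert–Schmidt independence criterion, or centered kernel alignment (CKA).
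2. The maximum mean discrepancy (MMD) between the target and background laws of $\hat z$ (Weinberger et al., 2022).
3. The distance from the background law of $\hat s$ to $\delta_0$, measured by MMD or by the Wasserstein penalty $\Omega=\mathbb E^B|\hat s|^2$ (Weinberger et al., 2022, 2023).

A *regularized objective* $J$ is $\lambda_TG^T+\lambda_BG^B$, with $\lambda_T,\lambda_B>0$, plus non-negative multiples of these penalties. It may come with a constraint $\mathrm{CKA}\le\beta$, where $\beta>0$.

## 3. Lower Bounds on the ELBO Gap

### 3.1 Measuring Disentanglement

For $z\sim\gamma$ in $\mathbb R^p$, let $R^2(z\mid v)=\mathbb E|\mathbb E[z\mid v]|^2/p$. This is the fraction of variance explained by the best predictor, linear or not.

**Definition 1 (Disentanglement score).** Draw $(z,s,x)$ from the ground truth target model and sample $\hat z,\hat s$ from the encoders. The score is
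$$S=\tfrac12\big[R^2(z\mid\hat z)+R^2(s\mid\hat s)\big].$$

Recovering both blocks gives a score near $1$. Storing all of $x$ in one block, with no attempt at separation, gives at most $1/2$.

Our constructions need a feature that tells the shared encoder which data set a sample probably comes from. The expression of a directly perturbed gene is a natural example.

**Definition 2 (Marked ground truth).** The marked version of $g$ with strength $K$ has one more salient variable $t$ and one more feature $y$. The new output of the mixing function is $Kt$ for Gaussian noise and $Kt+\sqrt K$ for count noise. The encoders observe $(x,y)$. The score still concerns $z$ and $s$, with $\hat s$ denoting the whole salient code.

A marked ground truth is again injective and piece-wise affine, and hence identifiable.

### 3.2 Count Noise Forces One Block to Collapse

For an encoder $\phi$, set $D(\phi)=\mathbb E\|\phi(\cdot\mid x)-\phi(\cdot\mid x')\|$, where $x,x'$ are independent target samples. This vanishes exactly when the encoder ignores its input.

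**Theorem 1 (Lower bound under count noise).** *Let $F:\mathbb R^n\to\mathbb R^m$ be injective and piece-wise affine, and let $d\ge4n+1$. For almost every $(W,c)\in\mathbb R^{d\times m}\times\mathbb R^d$, the map $g=WF+c$ is injective and has the following properties under count noise.*

*(i) For every $\delta>0$ there is $\Delta>0$ such that every fitted model with $G^T\le\Delta$ satisfies $\min\{D(\phi),D(\psi)\}\le\delta$. This remains true if the prior on $(\hat z,\hat s)$ may be any probability measure.*

*(ii) Let $S_0=\frac12\max\{R^2(z\mid x),R^2(s\mid x)\}$. For every $\delta>0$ there is $\Delta>0$ such that, for $g$ and all its marked versions,*
$$S>S_0+\delta\quad\Longrightarrow\quad G^T>\Delta .$$

The constant $\Delta$ does not depend on the decoder, the encoders or the fitted dimensions. The inequality $d\ge4n+1$ holds for the simulation sizes of Lopez et al. ($d=150$, $n=10$). Part (i) uses no background data, so it also applies to each group's ELBO in a multi-group model.

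The proof, in Appendix C, has two steps. A small gap makes the posterior law of $\eta$ nearly a convolution, with one factor per block. The support of a non-trivial convolution contains a parallelogram, whereas the surface $\tau(g(\mathbb R^n))$ generically contains none.

### 3.3 Gaussian Noise Forces Principal Components

A linear ground truth under Gaussian noise has many parallelograms. Here the independence of the two prior blocks supplies the constraint.

Let $g(u)=Wu$, where $W\in\mathbb R^{n\times n}$ has distinct positive singular values $\sigma_1,\dots,\sigma_n$. After an orthogonal change of features,
$$x_j=\sigma_j(Ou)_j+\varepsilon_j,\qquad O\in SO(n).$$
The $x_j$ are then the principal components of the target data.

**Theorem 2 (Lower bound under Gaussian noise).** *Let*
$$S_0=\max_{I\subseteq\{1,\dots,n\}}\tfrac12\big[R^2(z\mid x_I)+R^2(s\mid x_{I^c})\big].$$
*For every $\delta>0$ there are $\Delta>0$ and $K_0$ such that, for $g$ and its marked versions with $K\ge K_0$, every fitted model with $S>S_0+\delta$ has $G^T>\Delta$.*

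Only the ground truth is linear here. The fitted decoder is an arbitrary measurable function. The proof is in Appendix C.3.

**Example 1.** Let $p=q=1$ and
$$x_1=10\,\frac{z+s}{\sqrt2}+\varepsilon_1,\qquad x_2=20\,\frac{s-z}{\sqrt2}+\varepsilon_2,\qquad y=Kt+\varepsilon_3 .$$
Put $\bar c=\frac12\big(\frac{100}{101}+\frac{400}{401}\big)$. Each $x_j$ explains the same fraction of $z$ as of $s$, so $S_0=\bar c/2<0.5$. For the true decoder, the best factorized target encoder has the exact posterior means, with variance $1/251$ for both $z$ and $s$. Its score is $\bar c^2/(\bar c+1/251)>0.98$.

## 4. Impact of Regularization

These bounds would say nothing about the optimum if every model had a large gap, or if the penalties excluded the models with a small one. The next result rules out both possibilities.

**Proposition 1 (Tight models with vanishing penalties).** *Let $g$ be as in Theorem 1 or Theorem 2. For its marked versions there are fitted models with*
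$$G^T+G^B+\Omega\longrightarrow0\qquad(K\to\infty).$$
*They have the correct latent dimensions. Their mixing functions are injective, piece-wise affine, and equal to the ground truth on the background subspace. In the Gaussian case, the encoders are diagonal Gaussians, and the decoder, encoder means and encoder log-variances are ReLU networks whose size does not depend on $K$.*

The constructions are in Appendix D, which also pads them to any larger latent dimensions.

**Theorem 3 (Inconsistency of the regularized objective).** *Let $g$ and $S_0$ be as in Theorem 1 or Theorem 2. Fix $\delta>0$ and a regularized objective $J$. Minimize $J$ for the marked ground truth, over any class of fitted models that contains those of Proposition 1 or their padded versions. There is $\Delta'>0$ such that, for all large $K$, every feasible model with $J\le\inf J+\Delta'$ satisfies*
$$S\le S_0+\delta .$$

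*Proof.* Consider the models of Proposition 1. By data processing, the divergence of the target law of $(\hat z,\hat s)$ from the product measure $\gamma$ is at most $G^T$. This bounds the mutual information. By Pinsker's inequality, that law and the background law of $\hat z$ converge to their priors in total variation. Together with $\Omega\to0$, this makes every kernel penalty vanish, while the denominator of the CKA has a positive limit.

The models are therefore eventually feasible, and $\inf J\to0$. Take $\Delta$ from Theorem 1(ii) or Theorem 2, and set $\Delta'=\lambda_T\Delta/2$. For large $K$, any model within $\Delta'$ of the infimum has $\lambda_TG^T\le J\le\lambda_T\Delta$. ∎

In Example 1 with $K$ large, every near-optimal contrastive variational auto-encoder (VAE) thus scores below $0.5$. This holds with the correct dimensions, injective ReLU decoders, shared diagonal Gaussian encoders, and any fixed choice of penalty weights. Maximum likelihood over the same decoders recovers the true blocks, by the theorem of Lopez et al. The conjectured benefit of the independence constraint therefore cannot take the form of a general recovery guarantee.

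## 5. Conclusion

Subspace identifiability does not extend to the regularized ELBO. A factorized encoder charges a positive price for using the true blocks, and the standard penalties can all be satisfied while using the wrong ones.

The results have several limits:

- The constants $\Delta$ come from compactness and are not explicit.
- The score uses sampled codes, which are what the decoder receives, rather than encoder means.
- Theorem 3 uses a marker feature, although the lower bounds do not need one. For count noise its construction also uses non-Gaussian encoders.
- The constructed decoders are steep. Weight penalties, early stopping and multi-objective dynamics may avoid them, so there is no conflict with the experiments of Lopez et al.

A recovery theorem will need an ingredient of this last kind, further assumptions on the ground truth, or an encoder that couples the two blocks.

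# Appendices

## A. Related Work

**Tightness of the ELBO.** The closest earlier result is due to Shekhovtsov et al. (2022). They characterize exactly tight VAEs whose encoder and decoder are exponential families, and observe that deeper networks cannot enlarge this set. Their approximate version assumes finite spaces and posteriors bounded away from zero. We share their idea that tightness constrains the natural parameter. Our encoders need not be exponential families, and our bounds are uniform over latent spaces. Yacoby et al. (2020) give conditions under which ELBO optima misfit the data, and conjecture, with experimental support, conditions under which they miss the true latent space.

**Principal Components in VAEs.** The bias of diagonal encoders toward orthogonal directions is known for linear or linearized decoders (Lucas et al., 2019; Rolínek et al., 2019; Stühmer et al., 2020). Reizinger et al. (2022) establish it for smooth decoders as the noise vanishes, a limit also studied by Dai and Wipf (2019). Theorem 2 holds at fixed noise for all measurable decoders and all factorized encoders. Theorem 3 shows that the bias can survive background data and regularization.

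**Piece-wise Affine Identifiability.** Wu (2026) treats non-injective and discontinuous decoders under symmetry-breaking conditions on Gaussian mixture models. Buchholz and Schölkopf (2025) point out that identifiability within a dense function class can be fragile. Neither result concerns the optimum of the contrastive ELBO.

**Borrowed Techniques.** Lemma 4 is the dimension count of Sontag (2002) and Amir et al. (2023). Appendix D.2 uses the idea of covering a distribution with few latent coordinates, as in Bailey and Telgarsky (2018).

## B. Nearly Factorized Posteriors

In Lemmas 1 and 2, $\pi_i$ is a probability measure on a product $\mathcal Z_i\times\mathcal S_i$ of Euclidean spaces, whose dimensions may vary with $i$.

**Lemma 1.** *Suppose that $\|\pi_i-\rho_i\|\to0$ for product probability measures $\rho_i$. Let $U_i$ be real functions whose laws under $\pi_i$ are tight. If $\|e^{U_i}\pi_i-\rho_i'\|\to0$ for some finite product measures $\rho_i'$, then there are functions $f_i,f_i'$ such that*
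$$U_i-f_i(\hat z)-f_i'(\hat s)\to0\quad\text{in }\rho_i\text{-probability}.$$

*Proof.* The absolutely continuous part of $\rho_i'$ with respect to $\rho_i$ has a density of the form $\alpha_i(\hat z)\beta_i(\hat s)$. For each $T$,
$$\int_{|U_i|\le T}|e^{U_i}-\alpha_i\beta_i|\,d\rho_i\le e^T\|\pi_i-\rho_i\|+\|e^{U_i}\pi_i-\rho_i'\|\to0 .$$
By tightness, $\alpha_i\beta_ie^{-U_i}\to1$ in probability. Take $f_i=\log\alpha_i$ and $f_i'=\log\beta_i$, with the value $0$ where the argument vanishes. ∎

For a map $\eta_i$ into $\mathbb R^d$, write $\pi_i^h$ for the normalization of $e^{\langle h,\eta_i\rangle}\pi_i$. Define the tilt $\mu^h$ of a measure $\mu$ on $\mathbb R^d$ in the same way.

**Lemma 2 (Splitting).** *Let $H\subseteq\mathbb R^d$ contain $0$ and a basis. Assume the following.*

*(a) The law of $\eta_i$ under $\pi_i$ converges weakly to a probability measure $\mu$, and for each $h\in H$,*
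$$L_i(h):=\int e^{\langle h,\eta_i\rangle}d\pi_i\ \to\ L(h):=\int e^{\langle h,\eta\rangle}d\mu<\infty .$$

*(b) For each $h\in H$ there are probability measures $\phi_{i,h},\psi_{i,h}$ with $\|\pi_i^h-\phi_{i,h}\otimes\psi_{i,h}\|\to0$.*

*Put $\rho_i=\phi_{i,0}\otimes\psi_{i,0}$. Along a subsequence, there are maps $a_i(\hat z)$ and $b_i(\hat s)$ with $\eta_i-a_i-b_i\to0$ in $\rho_i$-probability. Their laws converge to probability measures $\mu_a,\mu_b$ with $\mu_a*\mu_b=\mu$.*

*Moreover, if $h,h'\in H$ and $\langle h-h',\cdot\rangle$ is $\mu_a$-almost surely constant, then $\|\phi_{i,h}-\phi_{i,h'}\|\to0$. The same holds for $\mu_b$ and $\psi$.*

*Proof.* Apply Lemma 1 to $U_i=\langle h,\eta_i\rangle-\log L_i(h)$ for each vector $h$ of a basis in $H$. This yields $a_i$ and $b_i$.

Move a constant from one to the other so that every coordinate of $a_i$ has median zero. By independence, coordinate-wise, $\rho_i(b_i>T)\le2\rho_i(a_i+b_i>T)$, and similarly for the lower tail. So $b_i$ is tight, and therefore so is $a_i$. Pass to a subsequence along which both laws converge. Their limits satisfy $\mu_a*\mu_b=\mu$, so both limits have finite tilts at every $h\in H$.

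For the last claim, let $\chi:\mathbb R^d\to[0,1]$ be continuous with compact support. Define the product measure
$$\kappa_i=L(h)^{-1}\chi(a_i)\chi(b_i)\,e^{\langle h,a_i+b_i\rangle}\rho_i .$$
Choose $\epsilon_i\to0$ so slowly that $E_i=\{|\eta_i-a_i-b_i|\le\epsilon_i\}$ has probability tending to one. The density of $\kappa_i$ is uniformly bounded and $\|\pi_i-\rho_i\|\to0$, so
$$\|\kappa_i-1_{E_i}\chi(a_i)\chi(b_i)\pi_i^h\|\to0 .$$
The second measure is dominated by $\pi_i^h$, and the mass of $\kappa_i$ tends to $\mu_a^h(\chi)\mu_b^h(\chi)$. Hence
$$\limsup_i\|\kappa_i-\pi_i^h\|\le1-\mu_a^h(\chi)\mu_b^h(\chi).$$
Take $\hat z$-marginals, repeat the argument for $h'$, and let $\chi$ increase to $1$. Since $a_i$ converges in law,
$$\limsup_i\|\phi_{i,h}-\phi_{i,h'}\|\le\|\mu_a^h-\mu_a^{h'}\| .$$
The right side is zero under the stated hypothesis. ∎

**Lemma 3.** *There is a universal function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, with the following property. If $z\sim\gamma$ and the laws of $(z,v)$ and $(z,v')$ are within $\epsilon$ in total variation, then $|R^2(z\mid v)-R^2(z\mid v')|\le\omega(\epsilon)$.*

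*Proof.* The quantity $1-R^2$ is the average, over coordinates, of the minimal mean squared error. Clipping $z_j$ to $[-T,T]$ changes the square root of that error by at most $\|(|z_j|-T)_+\|_{L^2}$. For the clipped variable, optimal predictors lie in $[-T,T]$, so the two minimal errors differ by at most $4T^2\epsilon$. Take $T=\epsilon^{-1/4}$. ∎

## C. Proofs of the Lower Bounds

### C.1 Absence of Parallelograms

**Lemma 4.** *In the setting of Theorem 1, write $\eta(u)=\tau(WF(u)+c)$. For almost every $(W,c)$ and all $u_1,\dots,u_4$,*
$$\eta(u_1)+\eta(u_2)=\eta(u_3)+\eta(u_4)\ \Longrightarrow\ \{u_1,u_2\}=\{u_3,u_4\}\text{ as multisets}.$$
*In particular, $g$ is injective.*

*Proof.* Fix a quadruple with $\{u_1,u_2\}\ne\{u_3,u_4\}$ and put $v_l=F(u_l)$. On $\mathbb R^m\times\mathbb R$, consider the analytic function
$$(w,c_0)\mapsto\sum_{l=1}^2\tau(w^\top v_l+c_0)-\sum_{l=3}^4\tau(w^\top v_l+c_0).$$
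Suppose that it vanishes identically. For count noise $\tau$ is not affine, so the first two derivatives at $w=0$ give
$$v_1+v_2=v_3+v_4,\qquad v_1v_1^\top+v_2v_2^\top=v_3v_3^\top+v_4v_4^\top .$$
These imply $v_1-v_2=\pm(v_3-v_4)$, and hence $\{v_1,v_2\}=\{v_3,v_4\}$. This contradicts the injectivity of $F$. The zero set therefore has dimension at most $m$.

All sets involved are definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). In such a structure, a set with base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$, and projection does not increase dimension (van den Dries, 1998, Chapter 4).

A violation of the lemma requires each of the $d$ rows of $(W,c)$ to lie in the zero set above. The violating tuples $(u_1,\dots,u_4,W,c)$ thus form a set of dimension at most $4n+dm<d(m+1)$. Its projection to $(W,c)$ is a null set. Injectivity follows by taking $u_1=u_2$ and $u_3=u_4$. ∎

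### C.2 Proof of Theorem 1

Fix $(W,c)$ as in Lemma 4.

**Part (i).** Suppose that some sequence of fitted models, with arbitrary priors, has $G_i^T\to0$ and $\min\{D(\phi_i),D(\psi_i)\}>\delta$. Let $\eta_i$ be their decoders and $m_i$ their marginal laws of $x$.

Every $x\in\mathbb N^d$ has positive target probability. By Pinsker's inequality, $m_i(x)\to P^T(x)$, and the model posterior at $x$ is within $o(1)$ of $\phi_i(\cdot\mid x)\otimes\psi_i(\cdot\mid x)$.

Let $\pi_i$ be the model posterior at $x=0$. The posterior at $x$ is then $\pi_i^x$. Let $\mu$ be the true posterior law of $\eta$ at $x=0$. We have
$$\int e^{\langle x,\eta_i\rangle}d\pi_i=\frac{m_i(x)k_0(0)}{m_i(0)k_0(x)}\ \longrightarrow\ \int e^{\langle x,\eta\rangle}d\mu .$$
These integrals are the mixed moments of the vector $e^\eta$. Under $\mu$, that vector has an exponential moment. Indeed, it is bounded for negative binomial noise, and for Poisson noise $\mu$ carries the weight $\exp(-\sum_je^{\eta_j})$. By the method of moments, $e^{\eta_i}$ converges in law. The limit lies in $(0,\infty)^d$, so $\eta_i$ converges in law to $\mu$.

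Lemma 2 with $H=\mathbb N^d$ now gives $\mu=\mu_a*\mu_b$. Draw $a,a'\sim\mu_a$ and $b,b'\sim\mu_b$ independently. Almost surely, all four sums in
$$(a+b)+(a'+b')=(a+b')+(a'+b)$$
belong to $\eta(\mathbb R^n)$. Lemma 4 forces $a=a'$ or $b=b'$. Thus $\mathbb P(a\ne a')\,\mathbb P(b\ne b')=0$, and one factor, say $\mu_a$, is a point mass.

By Lemma 2, $\|\phi_i(\cdot\mid x)-\phi_i(\cdot\mid x')\|\to0$ for all $x,x'$. Dominated convergence gives $D(\phi_i)\to0$, a contradiction.

**Part (ii).** Assume $\delta\le1$. Choose $\epsilon$ with $\omega(\epsilon)\le\delta$, and let $\Delta_1$ be given by part (i) at accuracy $\epsilon$.

If $D(\phi)\le\epsilon$, compare $\hat z$ with a code computed from an independent copy of $x$. Lemma 3 gives $R^2(z\mid\hat z)\le\delta$, while $R^2(s\mid\hat s)\le R^2(s\mid x)$ always holds. The case $D(\psi)\le\epsilon$ is symmetric. So in the unmarked case, and for any prior, $G^T\le\Delta_1$ implies $S\le S_0+\delta/2$.

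In a marked version, $y$ is independent of $(z,s,x)$. Conditioning a fitted model on $y$ gives a fitted model for $x$, with a reweighted prior and encoders $\phi(\cdot\mid x,y)$ and $\psi(\cdot\mid x,y)$. Let $G_y$ and $S_y$ be its gap and score. The chain rule gives $\mathbb EG_y\le G^T$, and Jensen's inequality gives $S\le\mathbb ES_y$.

If $G^T\le\Delta:=\delta\Delta_1/2$, then $G_y\le\Delta_1$ outside an event of probability at most $\delta/2$. Since $S_y\le1$, we obtain $S\le S_0+\delta$. ∎

### C.3 Proof of Theorem 2

We treat the marked case. For the unmarked case, omit the localization and the last coordinate. Suppose that $K_i\to\infty$, $G_i^T\to0$ and $S_i>S_0+\delta$.

**Localization.** Write the observation as $o=(x,y)=v+K_it\,e$, where $e$ is the last basis vector. The vector $v$ consists of $x$ and the noise in $y$. It has independent Gaussian coordinates and is independent of $t$. Its law does not depend on $i$.

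Let $P_i$ be the target density, and set
$$\mathrm{err}_i(o)=\Big\|\phi_i(\cdot\mid o)\otimes\psi_i(\cdot\mid o)-\frac{k(o\mid\eta_i)}{P_i(o)}\,\gamma\Big\| .$$
Pinsker's inequality gives $\mathbb E\,\mathrm{err}_i\to0$.

Let $S_i(t)\in[0,1]$ be the score conditional on $t$. Since $S_i\le\mathbb ES_i(t)$, the event $S_i(t)\ge S_0+\delta/2$ has probability at least $\delta/2$. We can therefore choose a bounded sequence $t_i$ with
$$S_i(t_i)\ge S_0+\delta/2,\qquad\mathbb E_v\,\mathrm{err}_i(v+K_it_ie)\to0 .$$
Along a subsequence, the error tends to zero for every $v$ in a set $H_0$ of full measure.

Subtract $K_it_ie$ from both the observation and the decoder, which leaves the Gaussian likelihood unchanged. In these coordinates, for $v\in H_0$, the model density satisfies $m_i(v)/P_i(v)\to1$. The model posterior at $v$ is within $o(1)$ of the product of the encoders.

**Splitting.** Fix $v_0\in H_0$ and let $\pi_i$ be the model posterior at $v_0$. The posterior at $v$ is $\pi_i^{v-v_0}$. Since $t_i$ is bounded, the factor of $P_i(v)/P_i(v_0)$ coming from $y$ tends to one. So for $v\in H_0$,
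$$\int e^{\langle v-v_0,\eta_i\rangle}d\pi_i=\frac{m_i(v)e^{|v|^2/2}}{m_i(v_0)e^{|v_0|^2/2}}\ \longrightarrow\ \exp\Big(\tfrac12v^\top Cv-\tfrac12v_0^\top Cv_0\Big),$$
where
$$C=\mathrm{diag}\Big(\frac{\sigma_1^2}{1+\sigma_1^2},\dots,\frac{\sigma_n^2}{1+\sigma_n^2},1\Big).$$
By convexity, this convergence holds for every $v$. The limit is the moment generating function of $\mu=\mathrm{Normal}(Cv_0,C)$ at $v-v_0$, so $\eta_i$ converges in law to $\mu$. Lemma 2 applies with $H=H_0-v_0$, and provides $a_i,b_i,\mu_a,\mu_b$.

**Orthogonality.** Put $U_i=|v_0-\eta_i|^2/2$. The measure $e^{U_i}\pi_i$ is a multiple of the prior, and so is a product measure. By Lemma 1, $U_i$ is a function of $\hat z$ plus a function of $\hat s$, up to an error tending to zero in probability. Expanding the square shows that the same is true of $\langle a_i,b_i\rangle$.

Take two independent copies of each block, and form the alternating sum over the four pairs. The additive terms cancel. In the limit,
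$$\langle a-a',b-b'\rangle=0\quad\text{almost surely},$$
for independent $a,a'\sim\mu_a$ and $b,b'\sim\mu_b$.

Since $\mu_a*\mu_b=\mu$, the two factors have finite covariances with $C_a+C_b=C$. Squaring the last display and taking expectations gives $\mathrm{tr}(C_aC_b)=0$, and hence $C_aC_b=C_bC_a=0$. Thus $C_a$ and $C_b$ commute with $C$. The entries of $C$ are distinct, so both are diagonal. There is therefore a set $I\subseteq\{1,\dots,n+1\}$ such that $a_j$ is constant for $j\notin I$ and $b_j$ is constant for $j\in I$.

**End of proof.** Obtain $v'$ from $v$ by resampling the coordinates outside $I$. Almost surely $v,v'\in H_0$. Lemma 2 and dominated convergence give
$$\mathbb E\|\phi_i(\cdot\mid v)-\phi_i(\cdot\mid v')\|\to0 .$$
Let $I_0=I\cap\{1,\dots,n\}$. A code computed from $v'$ depends on $z$ only through $x_{I_0}$. By Lemma 3, conditionally on $t=t_i$,
$$R^2(z\mid\hat z)\le R^2(z\mid x_{I_0})+o(1).$$
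Likewise, $R^2(s\mid\hat s)\le R^2(s\mid x_{I_0^c})+o(1)$. Hence $S_i(t_i)\le S_0+o(1)$, a contradiction. ∎

## D. Proof of Proposition 1

In both constructions, the fitted mixing function is the marked ground truth composed with a piece-wise affine homeomorphism $V$ of $\mathbb R^{n+1}$. The map $V$ fixes the background subspace pointwise. The encoders switch behavior on an event $E$, determined by $y$, such that
$$P^B(E)\to1,\qquad P^T(E)\to0 .$$
Under both distributions, $E$ is independent of $x$.

### D.1 Gaussian Noise

Rotating the true $z$ changes neither the data nor the score. We may therefore assume that the first $p$ columns of $W$ are orthogonal. The true background posterior of $z$ is then a diagonal Gaussian.

**Decoder.** Write $O^{-1}$ as a product of elementary shears $u_j\mapsto u_j+\alpha u_l$, with $j\ne l$. Replace each shear by
$$u_j\mapsto u_j+\alpha\,\mathrm{clip}(u_l,L|t|),\qquad\mathrm{clip}(a,b)=\max\{-b,\min\{a,b\}\}.$$
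Each of these maps is a piece-wise affine bijection and is the identity on $\{t=0\}$.

Their composition $V_L$ is a ReLU network of fixed size, and it grows at most linearly, uniformly in $L$. For each $(u,t)$ with $t\ne0$, we have $V_L(u,t)=(O^{-1}u,t)$ once $L$ is large. The decoder therefore tends to the linear map
$$\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_n,K).$$
This map generates $P^T$ exactly and has a diagonal Gaussian posterior.

**Encoders.** Let $E=\{|y|\le\log K\}$. Off $E$, use the posterior of $\Lambda$. On $E$, use the true background posterior for $\hat z$ and $\mathrm{Normal}(0,K^{-2}I)$ for $\hat s$.

Let $\vartheta_T$ and $\vartheta_B$ be the vectors of means and log-variances in these two regimes. Both are affine in the observation. We implement the switch by the ReLU network
$$\vartheta_B+\mathrm{clip}\big(\vartheta_T-\vartheta_B,\ L(|y|-\log K)_+\big).$$

**Gaps.** Fix $K$, write the codes as affine functions of standard Gaussian noise, and let $L\to\infty$. The integrands defining $G^T$, $G^B$ and $\Omega$ converge almost surely, and are dominated by a quadratic function of the observation and that noise.

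In the limit, the target gap arises only on $E$. There the divergence of the encoder from the posterior of $\Lambda$ is $O(\log^2K+|x|^2)$. Since $P^T(E)=O(\log K/K)$,
$$\lim_{L\to\infty}G^T=O(\log^3K/K).$$
The background gap arises only off $E$, so $\lim_LG^B=O(P^B(E^c))$. By the Cauchy–Schwarz inequality, $\lim_L\Omega=O(K^{-2}+P^B(E^c)^{1/2})$. All three bounds vanish as $K\to\infty$, so it suffices to take $L=L(K)$ large. ∎

### D.2 Count Noise

Let $E=\{1\le y\le K^{1/4}\sigma(\sqrt K)\}$. As the mean of $y$ grows, the ratio of $y$ to its mean converges in law to a strictly positive variable. Hence $P^B(E)\to1$. For $t<0$ the mean tends to zero, and for $t>0$ it grows faster than $K^{1/4}\sigma(\sqrt K)$. Hence $P^T(E)\to0$.

Fix $\epsilon\in(0,1/2)$. It suffices to achieve $G^T+G^B+\Omega=O(\epsilon)$ for all large $K$. We use three elementary facts:

- The counts have finite second moments.
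- On compact parameter sets, $-\log k(x\mid\eta)=O(1+|x|^2)$.
- On such sets, differences of log-likelihoods are $O(|\eta-\eta'|(1+|x|))$.

**Background encoder.** Let $\Pi(\cdot\mid x)$ be the true background posterior of $z$, which does not depend on $K$. Choose a compact cube $Z\subset\mathbb R^p$ such that
$$-\log\gamma(Z)\le\epsilon,\qquad\mathbb E^B[-\log\Pi(Z\mid x)]\le\epsilon .$$
Dominated convergence permits this, because $-\log\Pi([-1,1]^p\mid x)=O(1+|x|^2)$.

On $E$, let $\phi$ be $\Pi(\cdot\mid x)$ conditioned on $Z$. Off $E$, let $\phi$ be $\gamma$ conditioned on $Z$. In both cases, the divergences of $\phi$ from $\gamma$ and from $\Pi(\cdot\mid x)$ are at most $C_\epsilon(1+|x|^2)$. Here and below, $C_\epsilon$ denotes constants independent of $K$.

**A finite mixture.** Fix $K$. Write $o=(x,y)$, and let $k(o\mid\xi)$ be the true likelihood at $\xi=(z,s,t)$. There is a finite mixture
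$$m(o)=\sum_\ell w_\ell\,k(o\mid\xi_\ell),\qquad\mathrm{KL}(P^T\|m)\le2\epsilon,$$
with every $\xi_\ell$ outside the background subspace.

To obtain it, give weight $\epsilon$ to one fixed atom, and weight $1-\epsilon$ to finitely supported measures converging weakly to $\gamma$. The fixed atom provides an integrable bound on $-\log m$. By dominated convergence, the limiting divergence is at most $-\log(1-\epsilon)<2\epsilon$.

**Salient encoder.** Choose pairwise disjoint sets $B_\ell,B_\ell'\subset\mathbb R^{q+1}\setminus\{0\}$, each a finite union of disjoint compact boxes, with
$$\gamma(B_\ell)\ge(1-\epsilon)w_\ell,\qquad\gamma(B_\ell')\ge w_\ell/C_\epsilon .$$
We require $B_\ell$ to lie in the ball of radius $C_\epsilon$ about the origin, and $B_\ell'$ in the ball of radius $\epsilon$. To find such sets, remove a thin slab around $\{s_1=0\}$ from a large cube, place a small box in that slab near the origin but not containing it, and slice both along $t$.

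Put $r_\ell(o)=w_\ell k(o\mid\xi_\ell)/m(o)$. Off $E$, set $\psi(\cdot\mid o)=\sum_\ell r_\ell(o)\,\gamma(\cdot\mid B_\ell)$. On $E$, use $B_\ell'$ in place of $B_\ell$.

**Decoder.** The background subspace has codimension $q+1\ge2$, so its complement is connected. In a connected open set of dimension at least two, a compactly supported piece-wise affine homeomorphism can carry any finite list of distinct points to any other list of the same length (Rourke and Sanderson, 1972). Also, a box can be shrunk toward its center by such a homeomorphism supported in a slightly larger box.

Composing these maps gives a homeomorphism $V$ that fixes the background subspace and sends each $Z\times(B_\ell\cup B_\ell')$ into a prescribed neighborhood of $\xi_\ell$. Choose the neighborhoods so small that, within them,
$$\log k(o\mid\xi)\ge\log k(o\mid\xi_\ell)-\epsilon\,\frac{1+|o|}{1+\mathbb E^T|o|}.$$

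**Gaps.** Off $E$, disjointness gives $\mathrm{KL}(\psi\|\gamma)=\sum_\ell r_\ell\log(r_\ell/\gamma(B_\ell))$. The same formula holds on $E$ with $B_\ell'$. Moreover,
$$\sum_\ell r_\ell\log\frac{w_\ell\,k(o\mid\xi_\ell)}{r_\ell}=\log m(o).$$
Substitute these identities into the target ELBO and use the independence of $E$ and $x$. This gives
$$G^T\le\mathrm{KL}(P^T\|m)+\epsilon-\log(1-\epsilon)-\log\gamma(Z)+C_\epsilon P^T(E)\le6\epsilon+C_\epsilon P^T(E).$$
The background decoder is exact, so
$$G^B=\mathbb E^B\,\mathrm{KL}(\phi\|\Pi)\le\epsilon+C_\epsilon P^B(E^c).$$
Finally, $\Omega\le\epsilon^2+C_\epsilon P^B(E^c)$. Letting $K\to\infty$ completes the proof. ∎

### D.3 Overestimated Latent Dimensions

To pad either construction, let the decoder ignore the extra coordinates. Encode them by their prior, except that extra salient coordinates are encoded by $\mathrm{Normal}(0,\epsilon^2)$ on $E$. Each such coordinate adds $O(P^T(E)\log(1/\epsilon))$ to $G^T$ and at most $\epsilon^2+P^B(E^c)$ to $\Omega$. Both terms vanish if $\epsilon\to0$ slowly enough as $K\to\infty$.
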